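# A Short Proof of the Lower Bound for Online Convex Optimization with Continuous Switching Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wan, Yang and Zhang (2021) determined the order of the minimax regret of online convex optimization when the player may travel a total distance of at most $S$. Their main theorem is a lower bound, proved by cutting the horizon into adaptive epochs. We give a shorter proof without epochs. The adversary maintains one gradient descent iterate and always pushes it directly away from the player. A player with a limited budget cannot keep this iterate inside the domain, and once it leaves, the regret is large. For $T$ rounds, a ball of diameter $D$ and gradients bounded by $G$, two telescoping sums give regret at least $GD^2T/(8(S+D))$. This bound improves the original constants, also holds in dimension one, and has the optimal leading constant when $D\ll S\ll D\sqrt T$.

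## 1 Introduction

Online convex optimization (OCO) is a game of $T$ rounds. In round $t$, a player commits to a point $\mathbf w_t$ of a convex set $\mathcal D\subseteq\mathbb R^d$. An adversary sees this point and answers with a convex loss $f_t$. The player is judged by the regret

$$R=\sum_{t=1}^T f_t(\mathbf w_t)-\min_{\mathbf w\in\mathcal D}\sum_{t=1}^T f_t(\mathbf w). \tag{1}$$

To model systems in which large changes of action cost more than small ones, Wang et al. (2021) introduced OCO with continuous switching constraint (OCO-CSC). Here the player must satisfy, in the Euclidean norm,

$$\sum_{t=2}^T\|\mathbf w_t-\mathbf w_{t-1}\|\le S. \tag{2}$$

Their main theorem states that on a ball of diameter $D$ in dimension $d\ge2$, with gradients bounded by $G$, an adversary can force every such player to suffer

$$R\ge\begin{cases}0.5\,DG\sqrt T, & S\in[D\sqrt T,DT],\\ 0.05\,GD^2T/S, & S\in[D,D\sqrt T),\\ 0.05\,DGT, & S\in[0,D).\end{cases} \tag{3}$$

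Online gradient descent (OGD) matches each case up to a constant factor.

The first case of (3) is the classical bound for unconstrained players, so the difficulty lies in the other two. For these, the original adversary opens a new epoch whenever the player's movement passes a threshold. The analysis bounds the player's gain within epochs, counts the epochs, and bounds the comparator's gain by orthogonality and the Cauchy–Schwarz inequality. It then balances the two gains by optimizing the threshold numerically, with a separate choice for small $S$.

In this paper, we obtain both cases from the single inequality

$$R\ge\frac{GD^2T}{8(S+D)}. \tag{4}$$

Its proof sums a triangle inequality and then sums the expansion of a square. It uses no epochs or orthogonality, and there is no parameter to optimize. We also include the short classical argument for the first case, so (3) is proved in full without relying on any outside result.

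## 2 Related Work

We recall the closest results and indicate which ideas we borrow.

### 2.1 Classical OCO

Zinkevich (2003) proved that OGD has regret $O(\sqrt T)$ by telescoping the squared distance to a comparator. Without projections his calculation is an identity, and we use it as a lower bound. Abernethy et al. (2008) proved the matching $\Omega(\sqrt T)$ bound with orthogonal loss vectors, and Chen et al. (2020) observed that the argument extends to $d=2$. Our proof of the first case of (3) is theirs.

### 2.2 Switching-constrained OCO

Chen et al. (2020) showed that the minimax regret is $\Theta(T/\sqrt K)$ when the *number* of switches is limited by $K$. They use one adversary for $d\ge2$ and another for $d=1$. The construction of Wang et al. (2021) is related to the first, and ours comes from the second.

Specifically, for $d=1$, $D=2$, $G=1$ and $\eta=\sqrt K/T$, Algorithm 1 below is their one-dimensional adversary, including its stopping rule. Our Lemma 2 is a vector form of their calculation for the case in which that adversary stops. They handle the other case by summing over the $K$ intervals on which the player is stationary, and such intervals are not available under (2). The new step in this paper is Lemma 1: under a movement budget, a suitable step size makes the adversary stop on every play.

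A related idea appears in Sherman and Koren (2021), whose adaptive adversary for strongly convex losses moves the leader away from a player with few switches.

### 2.3 Smoothed OCO and Movement Budgets

Smoothed OCO charges for movement in the objective; Zhang et al. (2026) give a recent overview. A standard route to lower bounds with switching costs repeats each random loss over a block of rounds (Geulen et al., 2010; Li and Zhang, 2026). This requires a tuned block length and a separate lower bound for the game played between blocks. Our proof of (4) needs neither. Patel (2026) studies constraint (2) for dynamic regret, with a moving comparator, and that lower bound does not apply to (1). We know of no earlier proof of (3) other than the original one.

## 3 Main Results

We work under the two assumptions of Wang et al. (2021), with $D,G>0$, and write $[T]=\{1,\dots,T\}$.

**Assumption 1.** The domain is $\mathcal D=\{\mathbf w\in\mathbb R^d:\|\mathbf w\|\le D/2\}$.

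**Assumption 2.** For all $t\in[T]$ and $\mathbf w\in\mathcal D$, we have $\|\nabla f_t(\mathbf w)\|\le G$.

### 3.1 Lower Bound for Convex Functions

The adversary plays linear losses $f_t(\mathbf w)=\mathbf m_t^\top\mathbf w$ and runs unprojected gradient descent on them. We call the iterate $\mathbf x_t$ the *runner*.

> **Algorithm 1: Adversary's Policy** (step size $\eta>0$)
>
> Set $\mathbf x_1=\mathbf 0$. For $t=1,\dots,T$:
>
> 1. Receive $\mathbf w_t$.
> 2. If $\|\mathbf x_t\|<D/2$, play $\mathbf m_t=G\,\dfrac{\mathbf w_t-\mathbf x_t}{\|\mathbf w_t-\mathbf x_t\|}$, or any vector of norm $G$ if $\mathbf w_t=\mathbf x_t$.
> 3. If $\|\mathbf x_t\|\ge D/2$, play $\mathbf m_t=\mathbf 0$.
> 4. Set $\mathbf x_{t+1}=\mathbf x_t-\eta\mathbf m_t$.

We say that the runner *escapes* if $\|\mathbf x_{n+1}\|\ge D/2$ for some $n\in[T]$. Until then, each of its steps increases its distance from the player by $\eta G$. The player can win back at most $S$ in total, and two points of the ball are at most $D$ apart. This gives the first lemma.

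**Lemma 1.** *If the player satisfies (2) and $\eta GT\ge S+D$, then the runner escapes.*

The player's loss is never smaller than the runner's, and gradient descent accumulates regret on its way from the center to the boundary. This gives the second lemma.

**Lemma 2.** *If the runner escapes, then $R\ge D^2/(8\eta)$.*

Taking the smallest step size allowed by Lemma 1 yields part (a) of the main theorem.

**Theorem 1.** *Suppose Assumption 1 holds, and let $T\ge1$ and $S\ge0$. Against any player satisfying (2), an adversary can enforce either of the following with linear losses satisfying Assumption 2:*

*(a) $R\ge \dfrac{GD^2T}{8(S+D)}$, in every dimension $d\ge1$;*

*(b) $R\ge\frac12DG\sqrt T$, in every dimension $d\ge2$.*

*In particular, for $d\ge2$ an adversary can enforce*

$$R\ge\begin{cases}\frac12DG\sqrt T, & S\in[D\sqrt T,DT],\\[2pt] \frac1{16}GD^2T/S, & S\in[D,D\sqrt T),\\[2pt] \frac1{16}DGT, & S\in[0,D).\end{cases}$$

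**Remark.** Since $1/16>0.05$, Theorem 1 contains (3). The adversary that witnesses the bound differs from that of Wang et al. (2021), but it uses the same information. The bound holds on every play that satisfies (2), so it covers randomized players.

**Remark.** The original construction also assumes $d\ge2$, and the first case of (3) is false without this assumption. Take $d=1$ and $T=2$, and write $aG$ and $bG$ for the two observed gradients. By convexity, the actions $w_1=0$ and $w_2=-aD/2$ give $R\le\frac12DG(|a+b|-ab)\le\frac12DG$.

### 3.2 Upper Bound

To show that the short proof is also sharp, we recall the upper bound of Wang et al. (2021), with constants adjusted for a start at the center. It plays no part in the proof of Theorem 1. Let $\Pi_{\mathcal D}$ be the Euclidean projection onto $\mathcal D$, and let the player run

$$\mathbf w_1=\mathbf 0,\qquad \mathbf w_{t+1}=\Pi_{\mathcal D}\big[\mathbf w_t-\gamma\nabla f_t(\mathbf w_t)\big],\qquad \gamma=\frac{\min\{S,\,D\sqrt T/2\}}{GT}. \tag{5}$$

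**Theorem 2.** *For convex losses under Assumptions 1 and 2, the player (5) satisfies (2), has $R\le DGT$, and achieves*

$$R\le\begin{cases}\frac12DG\sqrt T, & S\ge D\sqrt T/2,\\[2pt] \dfrac{GD^2T}{8S}+\dfrac{GS}{2}, & 0<S<D\sqrt T/2.\end{cases}$$

**Remark.** For $0<S<D\sqrt T/2$, the ratio of this upper bound to (4) is

$$\Big(1+\frac DS\Big)\Big(1+\frac{4S^2}{D^2T}\Big).$$

Hence, in every dimension, the minimax regret is $(1+o(1))\,GD^2T/(8S)$ as $S/D\to\infty$ and $S/(D\sqrt T)\to0$. In this range, the bounds stated by Wang et al. (2021) differ by a factor of $20$.

## 4 Theoretical Analysis

Sections 4.1–4.3 contain the entire proof of the lower bound.

### 4.1 Proof of Lemma 1

Suppose the runner does not escape. Then Step 2 applies in every round, so $\|\mathbf m_t\|=G$ and $\mathbf w_t-\mathbf x_t$ is a nonnegative multiple of $\mathbf m_t$. Put $\mathbf w_0=\mathbf w_1$. Since $\mathbf w_t-\mathbf x_{t+1}=(\mathbf w_t-\mathbf x_t)+\eta\mathbf m_t$, we have

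$$\|\mathbf w_t-\mathbf x_{t+1}\|=\|\mathbf w_t-\mathbf x_t\|+\eta G\ \ge\ \|\mathbf w_{t-1}-\mathbf x_t\|+\eta G-\|\mathbf w_t-\mathbf w_{t-1}\|.$$

Summing over $t\in[T]$ and using (2) gives $\|\mathbf w_T-\mathbf x_{T+1}\|\ge\eta GT-S\ge D$. This is impossible, because $\|\mathbf w_T\|\le D/2$ and $\|\mathbf x_{T+1}\|<D/2$. ∎

### 4.2 Proof of Lemma 2

Let $n$ be the first round with $\|\mathbf x_{n+1}\|\ge D/2$. Let $\mathbf u$ be the point where the segment from $\mathbf x_n$ to $\mathbf x_{n+1}$ meets the boundary of $\mathcal D$. Then $\|\mathbf x_1-\mathbf u\|=D/2$ and $\|\mathbf x_{n+1}-\mathbf u\|\le\eta G$.

For $t\le n$, Step 2 gives $\mathbf m_t^\top\mathbf w_t\ge\mathbf m_t^\top\mathbf x_t$. Expanding $\|\mathbf x_{t+1}-\mathbf u\|^2=\|\mathbf x_t-\mathbf u-\eta\mathbf m_t\|^2$, we obtain

$$\mathbf m_t^\top(\mathbf w_t-\mathbf u)\ \ge\ \mathbf m_t^\top(\mathbf x_t-\mathbf u)=\frac{\|\mathbf x_t-\mathbf u\|^2-\|\mathbf x_{t+1}-\mathbf u\|^2+\eta^2G^2}{2\eta}.$$

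The losses after round $n$ vanish and $\mathbf u\in\mathcal D$, so

$$R\ \ge\ \sum_{t=1}^n\mathbf m_t^\top(\mathbf w_t-\mathbf u)\ \ge\ \frac{D^2/4-\eta^2G^2+n\eta^2G^2}{2\eta}\ \ge\ \frac{D^2}{8\eta}. \qquad ∎$$

### 4.3 Proof of Theorem 1

For (a), run Algorithm 1 with $\eta=(S+D)/(GT)$ and apply Lemmas 1 and 2.

For (b), we repeat the classical argument. Write $\mathbf M_t=\sum_{j\le t}\mathbf m_j$, with $\mathbf M_0=\mathbf 0$. As $d\ge2$, the adversary can take $\mathbf m_t$ of norm $G$ orthogonal to $\mathbf M_{t-1}$, with its sign chosen so that $\mathbf m_t^\top\mathbf w_t\ge0$. By Pythagoras, $\|\mathbf M_T\|=G\sqrt T$. Hence

$$R=\sum_{t=1}^T\mathbf m_t^\top\mathbf w_t+\frac D2\|\mathbf M_T\|\ge\frac12DG\sqrt T.$$

The first of the three cases is (b). The other two follow from (a), since $S+D\le2\max\{S,D\}$. ∎

### 4.4 Proof of Theorem 2

Projection onto $\mathcal D$ does not increase the distance to any point of $\mathcal D$. Each step of (5) therefore has length at most $\gamma G$, and the total movement is at most $\gamma GT\le S$. The bound $R\le DGT$ is immediate from the two assumptions.

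Now let $S>0$ and $\mathbf u\in\mathcal D$. Convexity and the same property of the projection give

$$f_t(\mathbf w_t)-f_t(\mathbf u)\le\nabla f_t(\mathbf w_t)^\top(\mathbf w_t-\mathbf u)\le\frac{\|\mathbf w_t-\mathbf u\|^2-\|\mathbf w_{t+1}-\mathbf u\|^2+\gamma^2G^2}{2\gamma}.$$

Summing yields $R\le D^2/(8\gamma)+\gamma G^2T/2$. Substituting $\gamma$ from (5) gives both cases. ∎

## 5 Conclusion and Future Work

The dependence of the OCO-CSC lower bound on the budget follows from two facts. A gradient descent iterate that flees from the player must leave the ball, and its exit point is a comparator against which the player has large regret. The argument works in every dimension and identifies the leading constant $1/8$ for $D\ll S\ll D\sqrt T$.

Our bounds do not determine the exact minimax regret when $S$ is comparable to $D$. We have also not addressed strongly convex losses, for which Wang et al. (2021) prove an upper bound. It would be interesting to know whether a runner with decreasing step sizes gives a matching lower bound there.
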